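\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\title{\textbf{Convexity Conditions of the Bloomfield--Watson Function
and Related Semi-infinite Matrix Inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The Bloomfield--Watson function
$\det(X^TAX)\det(X^TA^{-1}X)$, where $A$ is positive definite and $X$ is
$n\times k$, is the determinantal version of the Kantorovich function. For
$k\ge2$ it is never convex in $X$, so we ask: When is it a convex function
of the minors of $X$? For every $1\le k\le n-1$, we prove that this happens
if and only if the condition number of $A$ is at most $3+2\sqrt2$. Thus the
constant known for one column does not deteriorate as columns are added. In
this range the function is the fourth power of the Schatten 4-norm of a
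matrix that is linear in the minors. The matrix has exponential size, which
we show to be unavoidable. We then solve two semi-infinite inequalities for
oblique projections. It follows that the same bound is necessary and
sufficient for Busemann's total convexity and for the atomic condition of
geometric measure theory, in every dimension and codimension.

\section{Introduction}

Let $A$ be a real symmetric positive definite $n\times n$ matrix with
eigenvalues $\lambda_1\le\cdots\le\lambda_n$, let $1\le k\le n-1$, and put
$$K_k(X)=\det(X^TAX)\det(X^TA^{-1}X),\qquad X\in R^{n\times k}.$$
Then $K_1$ is the Kantorovich function. If $X^TX=I$, the number $1/K_k(X)$
is the efficiency of ordinary least squares in a linear model with design
$X$ and covariance $A$. For such $X$ and $n\ge2k$, Bloomfield and Watson
\cite{BW} and Knott \cite{Kn} extended the Kantorovich inequality to
$$K_k(X)\le\prod_{i=1}^k
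\frac{(\lambda_i+\lambda_{n+1-i})^2}{4\lambda_i\lambda_{n+1-i}}.$$
We therefore call $K_k$ the `Bloomfield--Watson function'.

The convexity of $K_1$ is understood. Zhao \cite{Z} proved that the bound
$\kappa(A)\le3+2\sqrt2$ on the condition number is necessary, and that it is
sufficient when $n=2$. Lin and Sinnamon \cite{LS} proved sufficiency for all
$n$. The corresponding question for $K_k$ does not seem to have been raised.
Ordinary convexity is impossible for $k\ge2$, since every $X$ is the
midpoint of two matrices with a zero column. The appropriate notion is
\emph{polyconvexity} \cite{B,D}, that is, being a convex function of the
minors of $X$. When is $K_k$ polyconvex, and how does the answer depend on
$k$?

Let $\xi=\wedge X$ be the vector of $k\times k$ minors of $X$, and let
$A^{(k)}$ be the $k$th compound matrix of $A$. The Cauchy--Binet formula
gives
\begin{equation}\label{CB}
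K_k(X)=\big(\xi^TA^{(k)}\xi\big)\big(\xi^T(A^{(k)})^{-1}\xi\big).
\end{equation}
By \cite{LS}, the right-hand side is convex in $\xi$ exactly when
\begin{equation}\label{old}
\kappa(A^{(k)})=\prod_{i=1}^k\frac{\lambda_{n+1-i}}{\lambda_i}\le3+2\sqrt2.
\end{equation}
This product can be as large as $\kappa(A)^k$. For example, if $k=2$ and
$A=\diag(1,1,5,5)$, it equals $25$, and the quartic in (\ref{CB}) is not
convex. However, the minors satisfy the Pl\"ucker relations, so other
quartics represent the same function.

We will prove that one of these quartics is convex whenever
$\kappa(A)\le3+2\sqrt2$, as in the example. Beyond this bound $K_k$ is not
even convex in a single column. Hence only the first factor in (\ref{old})
matters.

The question is linked to the theory of anisotropic area. The function
$\Psi=K_k^{1/4}$ is an area integrand for $k$-dimensional surfaces, namely
the geometric mean of the areas defined by $A$ and $A^{-1}$. If the columns
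of $X$ are a basis of a subspace $E$, then
\begin{equation}\label{Pi}
\Pi_E=\tfrac12X\left[(X^TAX)^{-1}X^TA+(X^TA^{-1}X)^{-1}X^TA^{-1}\right]
\end{equation}
is an oblique projection onto $E$. By Jacobi's formula it gives the first
variation of $\Psi$:
\begin{equation}\label{var}
\frac{d}{dt}\log\Psi\big((I+tM)X\big)\Big|_{t=0}=\tr(\Pi_EM)
\quad\text{for all }M\in R^{n\times n}.
\end{equation}
We study two semi-infinite systems of inequalities in the unknown $A$:
\begin{align}
K_k(\Pi_EY)&\le K_k(Y)&&\text{for all $E$ and all }Y\in R^{n\times k},
\label{TC}\\
\tr[(\Pi_E-\Pi_F)^2]&>0&&\text{for all }E\ne F.\label{SAC}
\end{align}
The second is not automatic, because the projections are not symmetric.

System (\ref{TC}) provides an area-nonincreasing projection onto every
subspace, which is \emph{total convexity} in the sense of Busemann
\cite{AT,BES}. System (\ref{SAC}) is the \emph{scalar atomic condition} of
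De Rosa and Tione \cite{DT}. It is called \emph{uniform} if its left-hand
side is at least a positive constant times the squared distance from $E$ to
$F$. It strengthens the \emph{atomic condition} of De Philippis, De Rosa and
Ghiraldin \cite{DDG}, which reads:
\begin{equation}\label{AC}
\text{a probability measure $\mu$ with }
\operatorname{rank}\textstyle\int\Pi_E\,d\mu(E)\le k\text{ is a point mass.}
\end{equation}
(These papers use the matrix $\Psi(E)\Pi_E^T$. The positive factor and the
transpose do not affect the conditions.)

For $k=1$ and $k=n-1$ the atomic condition amounts to strict convexity
\cite{DDG}, but for other $k$ it is hard to verify. It was established in
\cite{DT} in a neighbourhood of the Euclidean area. A recent study, which
also discusses total convexity, is \cite{JKL}. We will show that each of
(\ref{TC}), (\ref{SAC}) and (\ref{AC}) is equivalent to
$\kappa(A)\le3+2\sqrt2$. So this family satisfies the atomic condition up to
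the exact point where the weakest kind of convexity is lost.

Section 2 contains a normal form and the necessary conditions. In Section 3
we construct the convex quartic. In Section 4 we solve (\ref{TC}) and
(\ref{SAC}) and obtain the full characterization, Theorem 4.5. Section 5
closes with some open questions.

\emph{Notation:} $\kappa(A)=\lambda_n/\lambda_1$, and $M\succeq0$ means that
$M$ is positive semi-definite. The letters $E,F$ always denote
$k$-dimensional subspaces of $R^n$, and $e_1,\dots,e_n$ is the standard
basis. We write $\|M\|_F$ for the Frobenius norm and
$\|M\|_4=(\tr[(M^TM)^2])^{1/4}$ for the Schatten 4-norm. A polynomial $p$ is
sos-convex if $y^T\nabla^2p(x)y$ is a sum of squares of polynomials in
$(x,y)$.

\section{Necessary conditions for the convexity of $K_k(X)$}

Neither $K_k$ nor $\Pi_E$ changes when $A$ is multiplied by a positive
scalar. After an orthogonal change of variables, we may thus assume
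throughout that
$$A=\diag(\lambda_1,\dots,\lambda_n),\qquad\lambda_1\lambda_n=1.$$
Fix a number $\rho\ge\sqrt{\kappa(A)}$, so that
$\rho^{-1}\le\lambda_i\le\rho$ for all $i$. There are $S,T\succeq0$ with
\begin{equation}\label{ST}
A=\rho S+\rho^{-1}T,\qquad A^{-1}=\rho^{-1}S+\rho T.
\end{equation}
Indeed, we take $S=T=\frac12I$ if $\rho=1$, and otherwise
$$S=\frac{\rho A-\rho^{-1}A^{-1}}{\rho^2-\rho^{-2}},\qquad
T=\frac{\rho A^{-1}-\rho^{-1}A}{\rho^2-\rho^{-2}}.$$
The matrix $G=S+T$ is a positive multiple of $A+A^{-1}$. The next lemma is a
form of the generalized singular value decomposition.\\

\textbf{Lemma 2.1.} \emph{Let $S,T\succeq0$ with $G=S+T$ positive definite.
Every $E$ has a basis $x_1,\dots,x_k$ such that
$$S^{1/2}x_i=c_iu_i,\qquad T^{1/2}x_i=s_iv_i,\qquad
c_i,s_i\ge0,\quad c_i^2+s_i^2=1,$$
where each of the families $u_1,\dots,u_k$ and $v_1,\dots,v_k$ is
orthonormal in $R^n$.}\\

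\emph{Proof.} Take a $G$-orthonormal basis of $E$ that diagonalizes the form
$x^TSx$. It also diagonalizes $x^TTx$. Normalize the nonzero vectors among
the $S^{1/2}x_i$ and among the $T^{1/2}x_i$, and complete each family to $k$
orthonormal vectors. $~~\Box$\\

We call such a basis \emph{adapted}. Put
$\gamma=\frac12(\rho^2+\rho^{-2})\ge1$, and note that $\gamma\le3$ if and
only if $\rho^2\le3+2\sqrt2$. Define
\begin{equation}\label{ab}
\phi(c,s)=c^4+2\gamma c^2s^2+s^4,\qquad
a=\frac{c^3+\gamma cs^2}{\phi(c,s)},\qquad
b=\frac{\gamma c^2s+s^3}{\phi(c,s)}.
\end{equation}
Then $(a,b)=\nabla\log\phi^{1/4}$ and $ac+bs=1$. Subscripts and primes on
$\phi,a,b$ indicate the point $(c,s)$ at which they are evaluated.\\

\textbf{Lemma 2.2.} \emph{If $X=(x_1,\dots,x_k)$ is an adapted basis of $E$,
then $K_k(X)=\prod_i\phi_i$ and}
\begin{equation}\label{w}
\Pi_E=\sum_{i=1}^kx_iw_i^T,\qquad w_i=a_iS^{1/2}u_i+b_iT^{1/2}v_i.
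\end{equation}

\emph{Proof.} By (\ref{ST}), the matrices $X^TAX$ and $X^TA^{-1}X$ are
diagonal, with entries $\rho c_i^2+\rho^{-1}s_i^2$ and
$\rho^{-1}c_i^2+\rho s_i^2$. The product of these two entries is $\phi_i$.
This proves the first claim, and (\ref{Pi}) becomes $\Pi_E=\sum_ix_iw_i^T$
with
\begin{align*}
2\phi_iw_i&=(\rho^{-1}c_i^2+\rho s_i^2)Ax_i
+(\rho c_i^2+\rho^{-1}s_i^2)A^{-1}x_i\\
&=2(c_i^2+\gamma s_i^2)Sx_i+2(\gamma c_i^2+s_i^2)Tx_i.
\end{align*}
Now use $Sx_i=c_iS^{1/2}u_i$ and $Tx_i=s_iT^{1/2}v_i$. $~~\Box$\\

\textbf{Lemma 2.3.} \emph{We have $\phi\phi'(ab'-a'b)=(cs'-c's)h$, where}
\begin{equation}\label{h}
h=\gamma(cc'-ss')^2+(cs'-c's)^2+(3-\gamma)(1+\gamma)cc'ss'.
\end{equation}

\emph{Proof.} Put $y=cs'$ and $z=c's$. Then
$$\phi\phi'ab'=\gamma(c^2c'^2+s^2s'^2)y+y^3+\gamma^2yz^2,$$
and $\phi\phi'a'b$ is obtained by exchanging $y$ and $z$. The difference is
$$(y-z)\big[\gamma(c^2c'^2+s^2s'^2)+y^2+z^2+(1-\gamma^2)yz\big].$$
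Since $yz=cc'ss'$, the bracket equals $h$. $~~\Box$\\

We now obtain the necessary conditions. The first half of the proof is
Zhao's planar test \cite{Z}, with $k-1$ columns held fixed.\\

\textbf{Theorem 2.4.} \emph{If $K_k(X)$ is convex in the first column of $X$
for every choice of the other columns, or if (\ref{AC}) holds, then
$\kappa(A)\le3+2\sqrt2$.}\\

\emph{Proof.} Suppose that $\kappa(A)>3+2\sqrt2$ and take
$\rho=\sqrt{\kappa(A)}$, so that $\gamma>3$. Consider
$X=(ce_n+se_1,e_2,\dots,e_k)$. Since $k\le n-1$, both Gram matrices are
diagonal, and $K_k(X)=\phi(c,s)$. The expansion
$$\phi(1+t,1-t)=2+2\gamma+(12-4\gamma)t^2+(2+2\gamma)t^4$$
shows that $K_k$ is not convex in the first column.

Next let $c^2+s^2=1$, and let $E(c,s)$ be the range of $X$. By (\ref{Pi}),
\begin{equation}\label{plane}
\Pi_{E(c,s)}=(ce_n+se_1)(ae_n+be_1)^T+\sum_{i=2}^ke_ie_i^T.
\end{equation}
For $(c',s')=(s,c)$, formula (\ref{h}) reads
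$$h=(c^2-s^2)^2+(3-\gamma)(1+\gamma)c^2s^2.$$
This is positive at $s=0$ and negative at $c=s$, so it vanishes for some
$c>s>0$. At that point $(a,b)$ and $(a',b')$ are parallel by Lemma 2.3.
Therefore $\Pi_{E(c,s)}+\Pi_{E(s,c)}$ has rank at most $k$, although the two
subspaces differ. Thus (\ref{AC}) fails. $~~\Box$

\section{Convexity characterization for $K_k(X)$ by Clifford matrices}

Assume that $\kappa(A)\le3+2\sqrt2$. In this section we take
$\rho=1+\sqrt2$, so that $\gamma=3$. We use the classical Jordan--Wigner
matrices of order $2^n$,
$$\Gamma_j^{\pm}=
\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes
\begin{pmatrix}0&1\\\pm1&0\end{pmatrix}\otimes I_2^{\otimes(n-j)},
\qquad j=1,\dots,n.$$
These $2n$ matrices anticommute in pairs. Each $\Gamma_j^+$ is symmetric
with square $I$, and each $\Gamma_j^-$ is skew-symmetric with square $-I$.
For $y\in R^n$ write $\Gamma^\pm(y)=\sum_jy_j\Gamma_j^\pm$, and define
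$$\Gamma(x)=\Gamma^+(S^{1/2}x)+\Gamma^-(T^{1/2}x).$$
An alternating multilinear function of the columns of $X$ is a linear
function of $\wedge X$. Hence there is a linear map $L$ from
$R^{\binom nk}$ to the matrices of order $2^n$ such that
\begin{equation}\label{L}
L(\wedge X)=\frac1{k!}\sum_{\pi}\operatorname{sgn}(\pi)\,
\Gamma(x_{\pi(1)})\cdots\Gamma(x_{\pi(k)}),
\end{equation}
where $\pi$ runs over the permutations of $1,\dots,k$. This is Chevalley's
map from the exterior algebra to a Clifford algebra (see
\cite[Chapter I]{LM}).\\

\textbf{Lemma 3.1.} \emph{If $\kappa(A)\le3+2\sqrt2$, then}
\begin{equation}\label{id}
K_k(X)=2^{-n}\,\|L(\wedge X)\|_4^4\qquad\text{for all }X\in R^{n\times k}.
\end{equation}

\emph{Proof.} Both sides vanish if $X$ has rank less than $k$, and both are
multiplied by $(\det Q)^4$ when $X$ is replaced by $XQ$. So we may assume
that $X$ is an adapted basis. Then
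$$\Gamma(x_i)=c_iU_i+s_iV_i,\qquad U_i=\Gamma^+(u_i),\quad
V_i=\Gamma^-(v_i).$$
By orthonormality, the $2k$ matrices $U_i,V_i$ anticommute in pairs, with
$U_i^2=I$ and $V_i^2=-I$. All terms in (\ref{L}) are therefore equal, and
$M:=L(\wedge X)=\Gamma(x_1)\cdots\Gamma(x_k)$.

Put $H_i=U_iV_i$. Then $H_i^2=I$, and $H_i$ commutes with $U_j$ and $V_j$
for $j\ne i$. Moreover,
$$\Gamma(x_i)^T\Gamma(x_i)=(c_iU_i-s_iV_i)(c_iU_i+s_iV_i)=I+2c_is_iH_i.$$
It follows that $M^TM=\prod_i(I+2c_is_iH_i)$, and hence
$$(M^TM)^2=\prod_{i=1}^k\big[(1+4c_i^2s_i^2)I+4c_is_iH_i\big].$$
A product of distinct $H_j$'s that contains $H_i$ changes sign under
conjugation by $U_i$, so it has trace zero. Consequently
$$2^{-n}\|M\|_4^4=\prod_i(1+4c_i^2s_i^2)
=\prod_i(c_i^4+6c_i^2s_i^2+s_i^4),$$
which is $K_k(X)$ by Lemma 2.2. $~~\Box$\\

\textbf{Theorem 3.2.} \emph{The function $K_k$ is polyconvex if and only if
$\kappa(A)\le3+2\sqrt2$. In that case $K_k(X)=p(\wedge X)$ for an sos-convex
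quartic form $p$.}\\

\emph{Proof.} Every minor is affine in the first column of $X$, so necessity
follows from Theorem 2.4. For sufficiency take
$p(\xi)=2^{-n}\|L(\xi)\|_4^4$. The coefficient of $t^2$ in $\|M+tZ\|_4^4$ is
$$\|M^TZ+Z^TM\|_F^2+2\|MZ^T\|_F^2.$$
This is a sum of squares and $L$ is linear, so $p$ is sos-convex.
$~~\Box$\\

In the terminology of \cite{F}, $K_k$ is thus lifted SOS polyconvex whenever
it is polyconvex. As shown there, a polyconvex polynomial in general need
not be a convex polynomial of the minors.

We next show that matrices of exponential order are needed in (\ref{id}).
The idea of forcing Clifford relations from a case of equality goes back to
Tsirelson, and was applied to the nuclear norm by Regev and Vidick
\cite{RV}.\\

\textbf{Theorem 3.3.} \emph{Let $\lambda_1=\cdots=\lambda_{n-1}$ and
$\kappa(A)=3+2\sqrt2$. If $K_k(X)=\|\widetilde L(\wedge X)\|_4^4$ for all
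$X$, where $\widetilde L$ is a linear map into $R^{d\times d}$, then
$d\ge2^{\lfloor n/4\rfloor}$.}\\

\emph{Proof.} Let $m=\max\{k,n-k\}$. If $m=n-k$, consider the index sets of
size $k$ that contain $\{1,\dots,k-1\}$. Otherwise consider those contained
in $\{1,\dots,k,n\}$. In either case there are $m+1$ sets, and every vector
supported on them has the form $\wedge X$. The corresponding diagonal
entries of $A^{(k)}$ are equal, except for one that differs by the factor
$\kappa(A)^{\pm1}$. By (\ref{CB}), on this space
$$K_k=|z|^4+6|z|^2t^2+t^4,\qquad(z,t)\in R^m\times R.$$
Write the restriction to this space of the symmetric matrix
$$2^{-1/4}\begin{pmatrix}0&\widetilde L\\\widetilde L^T&0\end{pmatrix}$$
as $M(z)+tM_0$. The trace of its fourth power is $K_k$. For $|z|=1$ and
$M=M(z)$, comparing coefficients in $t$ gives $\tr M^4=\tr M_0^4=1$ and
\begin{align*}
6&=4\tr(M^2M_0^2)+2\tr(MM_0MM_0)\\
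&=6-3\|M^2-M_0^2\|_F^2-\|MM_0-M_0M\|_F^2.
\end{align*}
Thus $M(z)$ commutes with $M_0$, and $M(z)^2=|z|^2M_0^2$, for all $z$.

Take an eigenspace of $M_0$ with eigenvalue $\nu\ne0$. Its dimension is at
most $d$, because the spectrum of $M_0$ is symmetric about zero. On this
eigenspace the $m$ matrices $M(e_i)/\nu$ anticommute in pairs and have
square $I$. The $4^r$ ordered products formed from $2r$ such matrices are
orthogonal for the trace inner product, so $d^2\ge4^r$ for
$r=\lfloor m/2\rfloor\ge\lfloor n/4\rfloor$. $~~\Box$

\section{Stronger convexity conditions for $K_k(X)$}

In this section we take $\rho=\sqrt{\kappa(A)}$, so that
$2\gamma=\kappa(A)+1/\kappa(A)$. Let $E$ and $F$ have adapted bases $X$ and
$X'$, with primes marking the data of $F$. Put
$$C_{ij}=u_i^Tu_j',\qquad D_{ij}=v_i^Tv_j'.$$
The $k\times k$ matrices $C$ and $D$ have operator norm at most one. By
(\ref{w}),
\begin{equation}\label{cross}
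w_i^Tx_j'=a_ic_j'C_{ij}+b_is_j'D_{ij},\qquad
(w_j')^Tx_i=a_j'c_iC_{ij}+b_j's_iD_{ij}.
\end{equation}

\subsection{The solution of two semi-infinite matrix inequalities}

We begin with a weighted variant of known bounds for the determinant of a
sum (cf. \cite{LiM}).\\

\textbf{Lemma 4.1.} \emph{Let $C,D$ have operator norm at most one, and let
$a_i,b_i,c_j',s_j'$ be any nonnegative numbers. Then}
$$\big|\det(a_ic_j'C_{ij}+b_is_j'D_{ij})\big|\le
\max_\pi\prod_{i=1}^k\big(a_ic'_{\pi(i)}+b_is'_{\pi(i)}\big).$$

\emph{Proof.} By continuity we may assume that all the numbers are positive.
The left-hand side is then $|\det(C+Z)|\prod_ia_ic_i'$, where
$$Z=\diag(b_i/a_i)\,D\,\diag(s_j'/c_j').$$
Let $\sigma_1\ge\cdots\ge\sigma_k$ be the singular values of $Z$. Hadamard's
inequality, applied to the images under $C+Z$ of the right singular vectors
of $Z$, gives $|\det(C+Z)|\le\prod_i(1+\sigma_i)$.

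Let $(\alpha_i)$ and $(\beta_i)$ be the decreasing rearrangements of
$(b_i/a_i)$ and $(s_j'/c_j')$. Horn's inequality for the singular values of
a product gives $\prod_{i\le r}\sigma_i\le\prod_{i\le r}\alpha_i\beta_i$ for
every $r$. Since $\log(1+e^t)$ is increasing and convex, this weak
majorization implies
$$\prod_i(1+\sigma_i)\le\prod_i(1+\alpha_i\beta_i);$$
see \cite[Section 3.3]{HJ} for both facts. After multiplication by
$\prod_ia_ic_i'$, the last product becomes one of those in the maximum.
$~~\Box$\\

\textbf{Theorem 4.2.} \emph{If $\kappa(A)\le3+2\sqrt2$, then (\ref{TC})
holds.}\\

\emph{Proof.} As in Lemma 3.1, it suffices to treat the case where $Y=X'$ is
an adapted basis. Since $1\le\gamma\le3$ and
$$\phi(c,s)=\tfrac\gamma6\big[(c+s)^4+(c-s)^4\big]
+\big(1-\tfrac\gamma3\big)(c^4+s^4),$$
the function $N=\phi^{1/4}$ is a norm on $R^2$. Its gradient at $(c_i,s_i)$
is $N(c_i,s_i)(a_i,b_i)$, and therefore
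$$a_ic_j'+b_is_j'\le N(c_j',s_j')/N(c_i,s_i).$$
Let $W=(w_1,\dots,w_k)$. By (\ref{cross}) and Lemma 4.1,
$$\det(W^TX')^4\le\prod_j\phi_j'\Big/\prod_i\phi_i=K_k(X')/K_k(X).$$
It remains to note that $\Pi_EX'=X(W^TX')$, so that
$K_k(\Pi_EX')=K_k(X)\det(W^TX')^4$. $~~\Box$\\

For (\ref{SAC}) we use an exact decomposition of the trace. Define
$$g_{ij}=(a_ib_j'-a_j'b_i)(c_is_j'-c_j's_i),\qquad
l_{ij}=a_ib_j'c_j's_i+a_j'b_ic_is_j'.$$

\textbf{Lemma 4.3.} \emph{Let $a_i,b_i,a_j',b_j'$ be any real numbers with
$a_ic_i+b_is_i=a_j'c_j'+b_j's_j'=1$. Let $\Pi$ and $\Pi'$ be formed from them
as in (\ref{w}). Then}
\begin{align}
\tr[(\Pi-\Pi')^2]
={}&\sum_i\Big[a_ic_i\Big(1-\sum_jC_{ij}^2\Big)
+b_is_i\Big(1-\sum_jD_{ij}^2\Big)\Big]\nonumber\\
&+\sum_j\Big[a_j'c_j'\Big(1-\sum_iC_{ij}^2\Big)
+b_j's_j'\Big(1-\sum_iD_{ij}^2\Big)\Big]\nonumber\\
&+\sum_{i,j}\Big[g_{ij}(C_{ij}^2+D_{ij}^2)
+l_{ij}(C_{ij}-D_{ij})^2\Big].\label{dec}
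\end{align}

\emph{Proof.} We have $w_i^Tx_j=\delta_{ij}$, so $\Pi$ is a projection of
rank $k$, and likewise $\Pi'$. Hence the left-hand side is
$$2k-2\sum_{i,j}(w_i^Tx_j')\big((w_j')^Tx_i\big).$$
Fix $i,j$, drop these indices, and put $p=ac$, $q=bs$, $p'=a'c'$, $q'=b's'$.
By (\ref{cross}), the $(i,j)$ summand is $pp'C^2+qq'D^2+lCD$. Since
$p+q=p'+q'=1$,
$$p+p'-2pp'=q+q'-2qq'=pq'+p'q=g+l.$$
Therefore
\begin{align*}
-2(pp'C^2+qq'D^2+lCD)={}&g(C^2+D^2)+l(C-D)^2\\
&-(p+p')C^2-(q+q')D^2.
\end{align*}
Sum over $i,j$ and add $2k=\sum_i(p_i+q_i)+\sum_j(p_j'+q_j')$. $~~\Box$\\

Let $P_E$ be the projection onto $E$ that is orthogonal for the inner
product $x^TGy$, and put $\delta(E,F)^2=\tr[(P_E-P_F)^2]$. Then
$\delta(E,F)$ is the Frobenius distance between the ordinary orthogonal
projections onto $G^{1/2}E$ and $G^{1/2}F$. It is equivalent to the usual
distance between subspaces, because $E\mapsto G^{1/2}E$ is a diffeomorphism
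of the compact Grassmann manifold.\\

\textbf{Theorem 4.4.} \emph{If $\kappa(A)\le3+2\sqrt2$, then (\ref{SAC})
holds, and
\begin{equation}\label{USAC}
\tr[(\Pi_E-\Pi_F)^2]\ge\frac{(3-\gamma)(1+\gamma)}{16}\,\delta(E,F)^2.
\end{equation}
If $\kappa(A)=3+2\sqrt2$, the constant in (\ref{USAC}) cannot be replaced by
a positive one.}\\

\emph{Proof.} We have $P_E=\sum_ix_i(Gx_i)^T$, which is (\ref{w}) with
$(a_i,b_i)$ replaced by $(c_i,s_i)$. So (\ref{dec}) expands both
$\tr[(\Pi_E-\Pi_F)^2]$ and $\delta(E,F)^2$. The factors involving $C$ and
$D$ are the same in the two expansions, and they are nonnegative. We only
have to compare their coefficients. Mark those of $\delta(E,F)^2$ by a
superscript $0$.

On the unit circle $\phi=1+2(\gamma-1)c^2s^2\le2$, so (\ref{ab}) gives
$a\ge c/2$ and $b\ge s/2$. Hence
$$ac\ge\tfrac12c^2,\qquad bs\ge\tfrac12s^2,\qquad l\ge\tfrac14l^0.$$
Next, $g^0=(cs'-c's)^2$, and Lemma 2.3 gives $g=g^0h/(\phi\phi')$. Put
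$\eta=(3-\gamma)(1+\gamma)/4\in[0,1]$. By (\ref{h}),
$$h\ge\eta\big[(cc'-ss')^2+(cs'+c's)^2\big]=\eta
\qquad\text{and}\qquad h\ge g^0.$$
The first bound gives $g\ge\eta g^0/4$, which proves (\ref{USAC}). The second
gives $g\ge(g^0)^2/4$. Thus, even for $\gamma=3$, each coefficient is
positive whenever its counterpart in $\delta(E,F)^2$ is. This proves
(\ref{SAC}).

Finally let $\gamma=3$, and take $E=E(c,s)$ and $F=E(s,c)$ as in
(\ref{plane}). The left-hand side of (\ref{USAC}) is
$2g=2(c^2-s^2)^4/\phi^2$, whereas $\delta(E,F)^2=2(c^2-s^2)^2$. The quotient
tends to zero as $c-s\to0$. $~~\Box$

\subsection{The complete characterization}

We can now state the main result of the paper.\\

\textbf{Theorem 4.5.} \emph{Let $A$ be positive definite and
$1\le k\le n-1$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\kappa(A)\le3+2\sqrt2$;
\item[(b)] $K_k$ is convex in each column separately;
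\item[(c)] $K_k$ is polyconvex;
\item[(d)] $K_k$ is an sos-convex quartic form in the maximal minors;
\item[(e)] the total convexity inequality (\ref{TC}) holds;
\item[(f)] the scalar atomic condition (\ref{SAC}) holds;
\item[(g)] the atomic condition (\ref{AC}) holds.
\end{enumerate}
The uniform scalar atomic condition holds if and only if
$\kappa(A)<3+2\sqrt2$.}\\

\emph{Proof.} Statements (a)--(d) are equivalent by Theorems 2.4 and 3.2. By
Theorems 4.2 and 4.4, (a) implies (e) and (f).

Under (e) we have $K_k(Y)=\max_EK_k(\Pi_EY)$, the maximum being attained
when $E$ contains the range of $Y$. Each $K_k(\Pi_EY)$ is the fourth power
of a linear function of $\wedge Y$. So (e) implies (b).

That (f) implies (g) is known from \cite{DT}, and we repeat the argument. If
$M=\int\Pi_E\,d\mu(E)$ has rank at most $k$, choose $F$ containing its
range. Then $\tr(\Pi_FM)=\tr M=k$, so that
$$\int\tr[(\Pi_E-\Pi_F)^2]\,d\mu(E)=2k-2\tr(\Pi_FM)=0.$$
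By (f), $\mu$ is the point mass at $F$. Finally, (g) implies (a) by Theorem
2.4, and the last assertion then follows from Theorem 4.4. $~~\Box$\\

Quasiconvexity and rank-one convexity lie between (c) and (b)
\cite[Theorem 5.3]{D}, so they may be added to the list. The theorem also
covers $\det(X^TB_1X)\det(X^TB_2X)$ for arbitrary positive definite
$B_1,B_2$. Indeed, a congruence takes this pair to $(I,\Lambda)$ with
$\Lambda$ diagonal, and another takes it to
$(\Lambda^{-1/2},\Lambda^{1/2})$. Condition (a) then reads
$\kappa(B_1^{-1/2}B_2B_1^{-1/2})\le17+12\sqrt2$.

Two published results turn Theorem 4.5 into statements about surfaces. Say
that a positive $C^1$ integrand has the \emph{rectifiability property} if
every $k$-varifold whose first variation is a Radon measure is rectifiable
on the set where its lower $k$-density is positive. For integrands depending
only on the tangent plane, this is equivalent to the atomic condition
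\cite{DDG}. For a $C^2$ integrand satisfying the uniform scalar atomic
condition, a Lipschitz map with stationary graph is $C^{1,\alpha}$ on an
open set of full measure, for some $\alpha>0$ \cite{DT}.\\

\textbf{Corollary 4.6.} \emph{The integrand $K_k^{1/4}$ has the
rectifiability property if and only if $\kappa(A)\le3+2\sqrt2$. If the
inequality is strict, its stationary Lipschitz graphs are $C^{1,\alpha}$ on
an open set of full measure.}\\

Lemmas 4.1 and 4.3 do not depend on the particular form of $\phi$, and they
yield an infinite-dimensional family of further examples. Let $S,T\succeq0$
be arbitrary with $G=S+T$ positive definite, and let $f$ be smooth and
positive near $[0,1]$. For $X$ of rank $k$, let $\theta_1,\dots,\theta_k$ be
the eigenvalues of $(X^TGX)^{-1}X^TSX$, and put
$$\Psi_f(X)=\det(X^TGX)^{1/2}\prod_{i=1}^kf(\theta_i),\qquad
N(c,s)=\sqrt{c^2+s^2}\,f\Big(\frac{c^2}{c^2+s^2}\Big).$$
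Set $\Psi_f(X)=0$ if $X$ has smaller rank, and define $\Pi_E$ by
(\ref{var}).\\

\textbf{Theorem 4.7.} \emph{If $N$ is a norm whose unit circle has positive
curvature, then $\Psi_f$ is totally convex and satisfies the uniform scalar
atomic condition, for every $1\le k\le n-1$.}\\

\emph{Proof.} For an adapted basis, $\theta_i=c_i^2$ and
$\Psi_f(X)=\prod_iN(c_i,s_i)$. Differentiating
$\frac12\log\det(X^TGX)+\sum_i\log f(\theta_i)$, whose second term is a
trace function, gives $\Pi_E=\sum_ix_iw_i^T$ with
$$w_i=Gx_i+2\,\frac{f'(c_i^2)}{f(c_i^2)}\,(Sx_i-c_i^2Gx_i).$$
This is (\ref{w}) with $(a,b)=\nabla\log N(c,s)$. The proof of Theorem 4.2,
with $\phi=N^4$, now gives $\Psi_f(\Pi_EY)\le\Psi_f(Y)$.

For $(c,s)=(\cos t,\sin t)$ write $(a,b)=r(\cos\psi,\sin\psi)$. Here $r\ge1$,
since $ac+bs=1$. By symmetry and positive curvature, $t\mapsto\psi$ maps
$[0,\pi/2]$ onto itself with derivative at least some $\eta\in(0,1]$. As
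$\sin(\eta t)\ge\eta\sin t$ on this interval, we obtain
$$a\ge\eta c,\qquad b\ge\eta s,\qquad l\ge\eta^2l^0,\qquad g\ge\eta g^0.$$
Comparing coefficients in (\ref{dec}) as before yields
$\tr[(\Pi_E-\Pi_F)^2]\ge\eta^2\delta(E,F)^2$. $~~\Box$

\section{Conclusions}

For the Bloomfield--Watson function, all the convexity conditions considered
here coincide, from convexity in one column to total convexity and the
atomic condition. They hold exactly when $\kappa(A)\le3+2\sqrt2$,
independently of $n$, of $k$ and of the intermediate eigenvalues of $A$. The
proofs reduce each condition to Zhao's planar quartic through a basis that
diagonalizes two quadratic forms at once.

Two questions remain. No such basis exists in general for three forms. Does
rank-one convexity still imply polyconvexity for a product of three Gram
determinants? And when $\kappa(A)>3+2\sqrt2$, do the rank-one convex and
polyconvex envelopes of $K_k^{1/4}$ agree?

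\end{document}
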